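# An Exact Threshold for Systems of General Variational Inequalities Involving Different Nonlinear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cyclic system of $m\ge3$ general variational inequalities in a real Hilbert space. The operators $g_i$ are strongly monotone and Lipschitz. The operators $T_i$ are Lipschitz and satisfy a lower bound of monotonicity or cocoercivity type. From the constants of the problem we form one number $\Theta$. If $\Theta<1$, there is a unique solution, and a projection method with fixed step $1/8$ converges to it linearly. If $\Theta\le1$, an anchored version converges strongly whenever a solution exists. It also finds a solution whose first component is a fixed point of $S$, provided there is one and $g_1Sg_1^{-1}$ is a strict pseudocontraction. The threshold is exact unless the constants force every $T_i$ to be a scalar multiple of the identity plus a constant. Outside that case, for $\Theta>1$, no deterministic method that evaluates the $T_i$ converges on all solvable instances in all Hilbert spaces.

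## 1. Introduction

Variational inequalities go back to Stampacchia [1]. Noor [2] introduced their general form, in which the constraint is placed on the image of the unknown under a second operator, and Pang [3] studied systems through product sets. Projection methods for cyclic systems were developed by Verma [4] and Chang et al. [5]. Inchan and Petrot [6] treated three different pairs $(T_i,g_i)$ of strongly monotone Lipschitz operators, together with the fixed points of a $\tau$-Lipschitz mapping $S$. Their main theorem [6, Theorem 3.2] assumes a common solution, restrictions on each $p_i$ and $r_i$, and

$$\tau\xi<1,\qquad \xi=\prod_{i=1}^3\frac{\sqrt{1-2r_i\nu_i+r_i^2\mu_i^2}+p_i}{1-p_i},\qquad p_i=\sqrt{1+\delta_i^2-2\lambda_i}<1. \tag{1.1}$$

Here $\nu_i,\mu_i$ and $\lambda_i,\delta_i$ are the monotonicity and Lipschitz constants of $T_i$ and $g_i$, and the $r_i$ are the parameters of the system.

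Several weaker sufficient conditions are known. For $g_i=I$ and $\beta_i$-cocoercive $T_i$, the condition $r_i<2\beta_i$ makes each projected step nonexpansive; see Ceng et al. [7] and Ceng and Wong [8]. The composition rules of Giselsson and Moursi [9] and Bartz et al. [10] allow some steps to be expansive. One can also pass to a product space and ask for monotonicity there, possibly after weighting the components, as in Konnov [11], Combettes and Pesquet [12], and Revay et al. [13]. In control theory, Arcak and Sontag [14] showed that the secant criterion is equivalent to the existence of such weights for cyclic matrices, and Chaffey et al. [15] gave a graphical version for nonlinear loops. Exact stability conditions for certain classes of linear loops are due to Pates [16] and Yang et al. [17]. To our knowledge, no necessary and sufficient condition is available for the system of [6].

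The purpose of this paper is to give such a condition, for any number $m\ge3$ of pairs. We replace $\xi$ by a number $\Theta\le\xi$. When $\Theta\le1$, the system is a monotone variational inequality in a weighted product space, and its Lipschitz constant there is at most $3$. This yields a method that needs neither the weights nor the value of $\Theta$ (Theorem 3.3). When $\Theta>1$ and some $T_j$ is not forced to be a scalar multiple of the identity plus a constant, the system can encode any Lipschitz fixed point problem on a Hilbert ball (Theorem 3.4). Under that proviso, $\Theta\le1$ is the weakest condition on the constants that supports a convergence theorem in all Hilbert spaces for any deterministic method evaluating the $T_i$ (Corollary 3.5).

Some of our tools are classical. The weights come from the separation argument of the lossless S-procedure [18]. The iteration is Korpelevich's extragradient step [19] with Halpern's anchor [20], a combination used, for example, in [21]. The converse uses linear realizations of increments as in [22], a Kakutani-type map [23], and a resisting oracle [24]. The new points are the constant $\Theta$, the universal Lipschitz bound, and the encoding within a system that has a single set $C$ and the same $g_i$ on both sides of each inequality.

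## 2. Preliminaries

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. The metric projection $P_C$ is nonexpansive, and

$$p=P_Cz\iff p\in C\ \text{ and }\ \langle z-p,c-p\rangle\le0\quad\forall c\in C. \tag{2.1}$$

We write $F(S)$ for the fixed point set of a mapping $S$.

*Definition 2.1.* A mapping $Q:H\to H$ is a *$k$-strict pseudocontraction*, where $0\le k<1$, if

$$\langle (I-Q)x-(I-Q)y,x-y\rangle\ge\tfrac{1-k}{2}\|(I-Q)x-(I-Q)y\|^2\quad\forall x,y\in H.$$

Such a mapping is Lipschitz. The case $k=0$ is that of nonexpansive mappings.

Fix $m\ge3$ and read indices modulo $m$. Fix *constants* $r_i>0$, $0<\lambda_i\le\delta_i$, $\nu_i\in\mathbb R$ and $\beta_i,\mu_i\ge0$. For a vector $u$ in any Hilbert space, put

$$\begin{aligned}
G_i(u)&=\{a:\ \langle a,u\rangle\ge\lambda_i\|u\|^2,\ \ \|a\|^2\le\delta_i^2\|u\|^2\},\\
K_i(u)&=\{t:\ \langle t,u\rangle\ge\nu_i\|u\|^2+\beta_i\|t\|^2,\ \ \|t\|^2\le\mu_i^2\|u\|^2\}.
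\end{aligned}$$

These sets are closed and convex, and we assume that they are nonempty.

*Definition 2.2.* An *instance* consists of $H$, $C$ and mappings $g_i,T_i:H\to H$ such that

$$g_i(x)-g_i(y)\in G_i(x-y),\qquad T_ix-T_iy\in K_i(x-y)\qquad\forall x,y\in H.$$

The associated *system of general variational inequalities* asks for $x=(x_1,\dots,x_m)\in H^m$ with $g_i(x_i)\in C$ and

$$\langle r_iT_ix_{i+1}+g_i(x_i)-g_i(x_{i+1}),\,c-g_i(x_i)\rangle\ge0\qquad\forall c\in C,\ i=1,\dots,m. \tag{2.2}$$

We denote its solution set by $\Omega$, and the set of first components of solutions by $\Omega_1$.

By (2.1), the system is equivalent to

$$g_i(x_i)=P_C[g_i(x_{i+1})-r_iT_ix_{i+1}],\qquad i=1,\dots,m. \tag{2.3}$$

It has the following special cases.

(i) For $m=3$, $\beta_i=0$ and $\nu_i>0$, it is the problem of [6].

(ii) For $\nu_i=0$, $\beta_i>0$ and $\mu_i=1/\beta_i$, the hypothesis says that $T_i$ is $\beta_i$-cocoercive. For $\beta_i=0$ and $\nu_i<0$, the operator $T_i$ need not be monotone.

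(iii) For $m=3$, $g_i=I$ and $T_3=0$, we have $x_3=x_1$ and recover the two-operator systems of [4, 7], with operators defined on $H$.

For each $q\in H$, the map $x\mapsto x-\lambda_i\delta_i^{-2}(g_i(x)-q)$ is a contraction. Hence $g_i$ is bijective, and $g_i^{-1}(q)$ can be approximated by iterating this map. The inverse is $\lambda_i^{-1}$-Lipschitz. We write $g(x)=(g_1(x_1),\dots,g_m(x_m))$.

*Definition 2.3.* A *configuration* is a family $(u_i,a_i,b_i,t_i)_{i=1}^m$ in a Hilbert space with

$$a_i\in G_i(u_i),\qquad b_i\in G_i(u_{i+1}),\qquad t_i\in K_i(u_{i+1}).$$

Put $w_i=b_i-r_it_i$ and, when $u_i\neq0$, $f_i=\langle a_i,w_i\rangle/\|a_i\|^2$. Define

$$\Theta=\max\{f_1f_2\cdots f_m:\ \text{configurations in }\mathbb R^{4m}\text{ with all }\|u_i\|=1\}. \tag{2.4}$$

The maximum exists by compactness. We call $(u_i,a_i,b_{i-1},t_{i-1})$ the *$i$th block*. Each block can be multiplied by a real number, or moved by an orthogonal map, independently of the others. Multiplying the blocks by numbers $s_i\ne0$ replaces $f_i$ by $f_is_{i+1}/s_i$. This has two consequences.

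- We have $\prod f_i\le\Theta$ for every configuration, in any Hilbert space, with all $u_i\ne0$.
- If $\prod f_i>0$, rescaling can make all the $f_i$ equal and positive. Sign changes alone can make them all positive.

For a unit vector $u\in\mathbb R^{4m}$, put

$$M_i=\max\{\|b-r_it\|:b\in G_i(u),\ t\in K_i(u)\},\qquad \ell_i=\frac{M_i}{\lambda_{i+1}},\qquad\Pi=\prod_{i=1}^m\frac{M_i}{\lambda_i}.$$

Every configuration satisfies $\|w_i\|\le\ell_i\|a_{i+1}\|$, and a nonzero block attains equality. In particular, $\Theta\le\Pi$.

We need two known lemmas.

**Lemma 2.4** (see [25, Chapter III]). *Let $A$ be a monotone Lipschitz mapping on a Hilbert space, and let $D$ be nonempty, closed and convex. Then*

$$\mathrm{VI}(A,D):=\{q\in D:\langle Aq,c-q\rangle\ge0\ \ \forall c\in D\}=\{q\in D:\langle Ac,c-q\rangle\ge0\ \ \forall c\in D\}.$$

*This set is closed and convex. It is nonempty if $D$ is bounded, and it is a single point if $A$ is strongly monotone.*

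**Lemma 2.5** (see [26]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+o(\alpha_n)$, where $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. Then $s_n\to0$.*

## 3. Main Results

We first move the system to a product space.

*Remark 3.1.* Define $V:H^m\to H^m$ by

$$(Vq)_i=q_i-(g_i-r_iT_i)\big(g_{i+1}^{-1}(q_{i+1})\big).$$

Given weights $\sigma_i>0$, equip $H^m$ with $\langle q,q'\rangle_\sigma=\sum\sigma_i\langle q_i,q_i'\rangle$. For every choice of weights, the projection onto $C^m$ acts as $P_C$ in each component, and (2.2) says that $g(\Omega)=\mathrm{VI}(V,C^m)$. A projection method for this problem can therefore be run without knowing the weights.

For $S:H\to H$ and $\rho\ge0$, put

$$\begin{aligned}
\mathcal R_1(q,x)&=q_1-g_1(x_2)+r_1T_1x_2+\rho\big(q_1-g_1(Sx_1)\big),\\
\mathcal R_i(q,x)&=q_i-g_i(x_{i+1})+r_iT_ix_{i+1}\qquad(2\le i\le m).
\end{aligned}$$

**Algorithm 1.** Take $q^0\in H^m$, $\alpha_n\in[0,1)$ and tolerances $\varepsilon_n\ge0$. Given $q^n$, carry out each of the following steps for all $i$:

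$$\begin{aligned}
&\text{choose }x_i^n\text{ with }\|g_i(x_i^n)-q_i^n\|\le\varepsilon_n,\\
&v_i^n=P_C\big[q_i^n-\tfrac18\mathcal R_i(q^n,x^n)\big],\\
&\text{choose }y_i^n\text{ with }\|g_i(y_i^n)-v_i^n\|\le\varepsilon_n,\\
&q_i^{n+1}=\alpha_nq_i^0+(1-\alpha_n)P_C\big[q_i^n-\tfrac18\mathcal R_i(v^n,y^n)\big].
\end{aligned}$$

The next lemma supplies the weights. Its second inequality is the reason why one step size works for all constants with $\Theta\le1$.

**Lemma 3.2.** *Let $\theta>0$ satisfy $\theta^m\ge\Theta$. There are $\sigma_1,\dots,\sigma_m>0$ such that every configuration satisfies*

$$\sum_i\sigma_i\langle a_i,w_i\rangle\le\theta\sum_i\sigma_i\|a_i\|^2, \tag{3.1}$$

$$\sum_i\sigma_i\|w_i\|^2\le4\theta^2\sum_i\sigma_i\|a_i\|^2. \tag{3.2}$$

*Proof.* Suppose first that some $\ell_j=0$. Starting from $\sigma_{j+1}=1$ and going around the cycle, choose positive weights with $\sigma_i\ell_i^2\le\theta^2\sigma_{i+1}$. The last of these inequalities, for $i=j$, is automatic. Then $\sum\sigma_i\|w_i\|^2\le\theta^2\sum\sigma_i\|a_i\|^2$, which gives (3.2). The Cauchy–Schwarz inequality gives (3.1).

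Now let all $\ell_i>0$. Let $\mathcal V\subset\mathbb R^m$ be the set of vectors

$$\big(\langle a_i,w_i\rangle-\theta\|a_i\|^2\big)_{i=1}^m$$

obtained from configurations in arbitrary Hilbert spaces. Multiples and orthogonal direct sums of configurations are configurations, so $\mathcal V$ is a convex cone. It does not meet the open positive orthant, since a common point would give $a_i\ne0$ and $f_i>\theta$ for all $i$, and hence $\Theta>\theta^m$. Separating the two cones gives a nonzero $\sigma\ge0$ satisfying (3.1).

Fix $i$, a unit vector $e$ and $s>0$. Choose the $i$th block with $a_i=e$. Choose the $(i+1)$th block with $\|a_{i+1}\|=s$ and $w_i=\ell_ise$. Let all other blocks vanish. Since $m\ge3$, we have $a_{i-1}=0$ and $w_{i+1}=0$, so (3.1) becomes

$$\sigma_i\ell_is\le\theta(\sigma_i+\sigma_{i+1}s^2).$$

If $\sigma_{i+1}=0$, letting $s\to\infty$ gives $\sigma_i=0$. Repeating this around the cycle would give $\sigma=0$, so all weights are positive. Taking $s=\sqrt{\sigma_i/\sigma_{i+1}}$, we obtain $\sigma_i\ell_i^2\le4\theta^2\sigma_{i+1}$. Together with $\|w_i\|\le\ell_i\|a_{i+1}\|$, this proves (3.2). □

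We can now prove the convergence theorem.

**Theorem 3.3.** *Consider an instance whose constants satisfy $\Theta\le1$.*

(a) *The set $g(\Omega)$ is closed and convex. It is nonempty if $C$ is bounded.*

(b) *If $\Theta<1$, then $\Omega$ is a single point $x^*$. With $\rho=0$, $\alpha_n=0$ and $\varepsilon_n\le2^{-n}$, Algorithm 1 satisfies*

$$\|x_i^n-x_i^*\|=O\Big(\big(1-\tfrac{1-\theta}{8}\big)^{n/2}\Big)$$

*for every $\theta\in(0,1)$ with $\theta^m\ge\Theta$. In particular, the limit $x_1^*$ lies in $F(S)$ for any mapping $S$ with $\Omega_1\cap F(S)\ne\emptyset$.*

(c) *Let $g_1Sg_1^{-1}$ be a $k$-strict pseudocontraction, and let $\Omega_1\cap F(S)\ne\emptyset$. Suppose that*

$$0<\rho\le\tfrac{1-k}2,\qquad 0<\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\varepsilon_n/\alpha_n\to0.$$

*Then $x^n$ converges strongly to some $x^*\in\Omega$ with $x_1^*\in F(S)$. The choice $S=I$, $k=0$ is allowed whenever $\Omega\ne\emptyset$.*

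*Proof.* Take $\theta$ as stated in (b), and take $\theta=1$ in (a) and (c). Throughout the proof, $H^m$ carries the inner product given by Lemma 3.2, and $P=P_{C^m}$.

For $q=g(x)$ and $q'=g(x')$, the vectors

$$u_i=x_i-x_i',\quad a_i=q_i-q_i',\quad b_i=g_i(x_{i+1})-g_i(x_{i+1}'),\quad t_i=T_ix_{i+1}-T_ix_{i+1}'$$

form a configuration, and $(Vq-Vq')_i=a_i-w_i$. Therefore

$$\langle Vq-Vq',q-q'\rangle\ge(1-\theta)\|q-q'\|^2,\qquad\|Vq-Vq'\|\le3\|q-q'\|. \tag{3.3}$$

Lemma 2.4 and Remark 3.1 now give (a), as well as existence and uniqueness in (b).

In (b), put $U=0$. In (c), put

$$Uq=\rho\big(q_1-g_1Sg_1^{-1}(q_1),0,\dots,0\big).$$

In both cases $\langle Uq-Uq',q-q'\rangle\ge\|Uq-Uq'\|^2$. Thus $A=V+U$ is $4$-Lipschitz and satisfies the first inequality of (3.3). Let $Z=\mathrm{VI}(A,C^m)$. In (b), $Z=\{g(x^*)\}$. In (c), we claim that

$$Z=\{g(x):x\in\Omega,\ x_1\in F(S)\}. \tag{3.4}$$

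The right side is nonempty. Each of its points $\bar q$ satisfies $U\bar q=0$ and so belongs to $Z$. For such a point and any $q\in Z$,

$$0\ge\langle Aq,q-\bar q\rangle\ge\langle V\bar q,q-\bar q\rangle+\|Uq\|^2\ge\|Uq\|^2.$$

Hence $Uq=0$ and $q\in\mathrm{VI}(V,C^m)$, which proves (3.4).

For $q\in H^m$, put $v=P(q-\frac18Aq)$ and $\mathcal Eq=P(q-\frac18Av)$. Write $z=\mathcal Eq$, and let $q^*\in Z$. By (2.1),

$$\begin{aligned}
\|z-q^*\|^2&\le\|q-\tfrac18Av-q^*\|^2-\|q-\tfrac18Av-z\|^2\\
&=\|q-q^*\|^2-\|q-v\|^2-\|v-z\|^2+2\langle q-\tfrac18Av-v,z-v\rangle+\tfrac14\langle Av,q^*-v\rangle.
\end{aligned}$$

The definition of $v$ and (2.1) give

$$2\langle q-\tfrac18Av-v,z-v\rangle\le\tfrac14\langle Aq-Av,z-v\rangle\le\tfrac14\|q-v\|^2+\|z-v\|^2.$$

Moreover, $\langle Av,q^*-v\rangle\le-(1-\theta)\|v-q^*\|^2$ because $q^*\in Z$. It follows that

$$\|\mathcal Eq-q^*\|^2\le\|q-q^*\|^2-\tfrac34\|q-v\|^2-\tfrac{1-\theta}4\|v-q^*\|^2. \tag{3.5}$$

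We have $Aq=\mathcal R(q,g^{-1}(q))$, and all the mappings that enter $\mathcal R$ are Lipschitz. Hence, for a constant $c_0$,

$$\|q^{n+1}-\alpha_nq^0-(1-\alpha_n)\mathcal Eq^n\|\le c_0\varepsilon_n. \tag{3.6}$$

Also $\|x_i^n-g_i^{-1}(q_i^n)\|\le\varepsilon_n/\lambda_i$. It is therefore enough to study $q^n$.

For (b), use $\|q-v\|^2+\|v-q^*\|^2\ge\frac12\|q-q^*\|^2$ in (3.5). With $\kappa=(1-\frac{1-\theta}8)^{1/2}$, we get

$$\|q^{n+1}-q^*\|\le\kappa\|q^n-q^*\|+c_02^{-n}.$$

Since $\kappa>1/2$, this gives $\|q^n-q^*\|=O(\kappa^n)$.

For (c), let $q^*=P_Zq^0$ and $\bar v^n=P(q^n-\frac18Aq^n)$. By (3.6),

$$q^{n+1}-q^*=(1-\alpha_n)(\mathcal Eq^n-q^*)+\alpha_n(q^0-q^*+e^n),\qquad e^n\to0.$$

Since $\|\mathcal Eq^n-q^*\|\le\|q^n-q^*\|$, the sequence $(q^n)$ is bounded. The inequality $\|y+y'\|^2\le\|y\|^2+2\langle y',y+y'\rangle$ and (3.5) yield

$$\|q^{n+1}-q^*\|^2\le(1-\alpha_n)\|q^n-q^*\|^2+\alpha_nh_n,$$

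where

$$h_n=2\langle q^0-q^*+e^n,q^{n+1}-q^*\rangle-\frac{3(1-\alpha_n)}{4\alpha_n}\|q^n-\bar v^n\|^2.$$

By Lemma 2.5, it remains to show that $\limsup h_n\le0$.

Suppose that $h_n\ge h>0$ along a subsequence. The first term of $h_n$ is bounded, so $q^n-\bar v^n\to0$ along this subsequence. Since $\|\mathcal Eq^n-\bar v^n\|\le\frac12\|q^n-\bar v^n\|$, we also have $q^{n+1}-\bar v^n\to0$ there. Pass to a further subsequence with $\bar v^n\rightharpoonup\bar q\in C^m$. For $c\in C^m$, monotonicity and (2.1) give

$$\langle Ac,c-\bar v^n\rangle\ge\langle Aq^n,c-\bar v^n\rangle+o(1)\ge8\langle q^n-\bar v^n,c-\bar v^n\rangle+o(1)=o(1).$$

Thus $\bar q\in Z$ by Lemma 2.4. The first term of $h_n$ then tends to $2\langle q^0-q^*,\bar q-q^*\rangle\le0$, a contradiction. Hence $q^n\to q^*$, and (3.4) completes the proof. □

For the converse we use the following condition.

**(N)** For some $j$, the set $K_j(u)$, with $0\ne u\in\mathbb R^{4m}$, has more than one point.

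Condition (N) fails only when the constants force every $T_i$ to be a scalar multiple of $I$ plus a constant. In the setting of [6], it holds as soon as $\nu_j<\mu_j$ for one $j$.

**Theorem 3.4.** *Assume* (N) *and $\Theta>1$. Let $E$ be a real Hilbert space with closed unit ball $\mathbb B$, let $L>0$, and put $H=E^{4m}\times\mathbb R^m$. There are a bounded closed convex set $C\subset H$, mappings $g_i$, and injective affine maps $X_i:E\to H$ with the following property. For every $L$-Lipschitz map $\Psi:\mathbb B\to\mathbb B$, there are operators $T_i$ completing these data to an instance with*

$$\Omega=\{(X_1(y),\dots,X_m(y)):y\in F(\Psi)\}. \tag{3.7}$$

*Only $T_j$ depends on $\Psi$, and each value of $T_j$ is computed from one value of $\Psi$.*

*Proof.* Put $d=4m$.

*Step 1: a configuration with all $f_i=1$.* For $u\ne0$, call a point of $G_i(u)$ or $K_i(u)$ *regular* if the set is a singleton or if both defining inequalities are strict at that point.

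Each set has a regular point. Indeed, the midpoint of two distinct points satisfies the norm inequality strictly. If the coefficient of $\|t\|^2$ in the other inequality is positive, that inequality is strict too. If the coefficient is zero, add a small positive multiple of $u$. Orthogonal projection onto $\mathbb Ru$ preserves both inequalities and their strictness. Hence there are numbers $c_i>0$ and $c_i'$ such that $c_iu\in G_i(u)$ and $c_i'u\in K_i(u)$ are regular for every $u\ne0$.

Start from a maximizer in (2.4). Keeping the $u_i$ fixed, move $a_i,b_i,t_i$ along straight lines to $c_iu_i$, $c_iu_{i+1}$, $c_i'u_{i+1}$. Then, keeping these three formulas, rotate $u_1$ until $u_1\perp u_2$. By convexity, every configuration on this path after the initial one consists of regular points. The product $\prod f_i$ varies continuously from $\Theta>1$ to $0$, so it equals $1$ at some regular configuration. Rescaling its blocks, we obtain a regular configuration with

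$$u_i\ne0,\qquad\langle a_i,w_i\rangle=\|a_i\|^2\qquad(i=1,\dots,m). \tag{3.8}$$

*Step 2: linear operators.* For $v\in\mathbb R^d$ and $y\in E$, write $v\otimes y=(v^{(1)}y,\dots,v^{(d)}y)\in E^d$. For $v\ne0$, define $\pi_v:H\to E$ by

$$\pi_v(h,s)=\|v\|^{-2}\sum_{l=1}^d v^{(l)}h_l.$$

Then $\pi_v(v'\otimes y,s)=\langle v,v'\rangle\|v\|^{-2}y$ and $\|\pi_v\|\le1/\|v\|$.

Since $d$ is even, we can write $a_i=(\gamma I+\gamma'J)u_i$ with $\gamma,\gamma'\in\mathbb R$ and $J$ a skew-symmetric orthogonal matrix. Let $L_i$ act as $\gamma I+\gamma'J$ on $E^d$ and as $c_iI$ on $\mathbb R^m$. For $h\in E^d$,

$$\langle L_ih,h\rangle=\gamma\|h\|^2,\qquad\|L_ih\|^2=(\gamma^2+\gamma'^2)\|h\|^2.$$

Thus $L_ix\in G_i(x)$ for all $x\in H$, and $L_i(u_i\otimes y,s)=(a_i\otimes y,c_is)$. In the same way, construct linear operators with $L_i'x\in G_i(x)$, $N_ix\in K_i(x)$ and

$$L_i'(u_{i+1}\otimes y,s)=(b_i\otimes y,c_is),\qquad N_i(u_{i+1}\otimes y,s)=(t_i\otimes y,c_i's).$$

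If $\lambda_i=\delta_i$, then $L_i=L_i'=c_iI$. For the sets that are not singletons, regularity gives a slack of at least a fixed positive multiple of $\|x\|^2$ in both inequalities. Hence there is $\epsilon_0>0$ such that, whenever $\|e\|\le\epsilon_0\|x\|$,

$$L_ix+e,\ L_i'x+e\in G_i(x)\quad\text{if }\lambda_i<\delta_i,\qquad N_jx+e\in K_j(x). \tag{3.9}$$

*Step 3: the mappings $g_i$.* Put $d_0=\max\|u_i\|$ and $\epsilon=\epsilon_0/(2\max\delta_i)$. Define

$$\chi(s)=\min\{1,\max\{0,1-\epsilon\log(s/d_0)\}\},\qquad\chi(0)=1.$$

Then $\chi=1$ on $[0,d_0]$, $\chi=0$ beyond $d_0\exp(1/\epsilon)$, and $|s\chi'(s)|\le\epsilon$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$, and put

$$X_i(y)=(u_i\otimes y,R\mathbf e_i/c_i),\qquad o_i=X_i(0).$$

Here $R>0$ is so large that $\|o_i-o_{i+1}\|>d_0(1+\exp(1/\epsilon))$ for all $i$. Define

$$g_i(x)=L_ix+\chi(\|x-o_{i+1}\|)\,(L_i'-L_i)(x-o_{i+1}).$$

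Since $(L_i'-L_i)o_{i+1}=0$, we have $g_i=L_i$ on $X_i(\mathbb B)$ and $g_i=L_i'$ on $X_{i+1}(\mathbb B)$.

If $\lambda_i=\delta_i$, then $g_i=c_iI$. Otherwise, the Lipschitz curve $s\mapsto g_i(x+sz)$ has, almost everywhere, a derivative of the form

$$(1-\chi)L_iz+\chi L_i'z+e,\qquad\|e\|\le\epsilon\|L_i'-L_i\|\,\|z\|\le\epsilon_0\|z\|.$$

By (3.9) and convexity, this derivative lies in $G_i(z)$. Integration over $[0,1]$ gives $g_i(x+z)-g_i(x)\in G_i(z)$.

*Step 4: the set $C$ and the operators $T_i$.* Put

$$D_i=g_i(X_i(\mathbb B))=\{(a_i\otimes y,R\mathbf e_i):y\in\mathbb B\},\qquad C=\operatorname{conv}(D_1\cup\dots\cup D_m).$$

The set $C$ is the convex hull of finitely many weakly compact convex sets, so it is closed and bounded. Note that

$$P_{D_i}x=(a_i\otimes P_{\mathbb B}\pi_{a_i}x,\,R\mathbf e_i). \tag{3.10}$$

Let $\varphi(y)=\Psi(P_{\mathbb B}y)-P_{\mathbb B}y$. This map is $(L+1)$-Lipschitz and bounded by $2$. Define

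$$T_ix=N_ix-r_i^{-1}\big(\eta_i\,a_i\otimes\varphi(\pi_{u_{i+1}}x),\ \Lambda\mathbf e_i\big),$$

where $\eta_i=0$ for $i\ne j$, and $\Lambda>0$ is chosen below. By (3.9), we obtain an instance for a sufficiently small $\eta_j\in(0,1]$ that does not depend on $\Psi$ or $\Lambda$.

Let $x$ belong to the bounded set $g_{i+1}^{-1}(C)$, and write $g_i(x)-r_iT_ix=\tilde w+(0,\Lambda\mathbf e_i)$. The vector $\tilde w$ is bounded independently of $x$, $\Psi$ and $\Lambda$. By (3.10), the projection $p$ of $g_i(x)-r_iT_ix$ onto $D_i$ equals $P_{D_i}\tilde w$. For $z\in D_l$ with $l\ne i$,

$$\langle g_i(x)-r_iT_ix-p,z-p\rangle=\langle\tilde w-p,z-p\rangle-\Lambda R.$$

Fix $\Lambda$ so large that this is always nonpositive. The left side is also nonpositive for $z\in D_i$, and hence for all $z\in C$. By (2.1),

$$P_C[g_i(x)-r_iT_ix]=P_{D_i}[g_i(x)-r_iT_ix]\qquad\forall x\in g_{i+1}^{-1}(C). \tag{3.11}$$

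*Step 5: the solutions.* Every solution satisfies $g_i(x_i)\in C$ for all $i$. Then (2.3) and (3.11) give $g_i(x_i)\in D_i$, so $x_i=X_i(y_i)$ with $y_i\in\mathbb B$.

For any points of this form, the $E^d$-component of $g_i(x_{i+1})-r_iT_ix_{i+1}$ is

$$w_i\otimes y_{i+1}+\eta_i\,a_i\otimes\varphi(y_{i+1}).$$

By (3.8), (3.10) and (3.11), the system (2.3) is therefore equivalent to

$$y_i=P_{\mathbb B}\big(y_{i+1}+\eta_i\varphi(y_{i+1})\big)=(1-\eta_i)y_{i+1}+\eta_i\Psi(y_{i+1}),\qquad i=1,\dots,m.$$

The equations with $i\ne j$ say that all $y_i$ equal one point $y$. The remaining equation says that $\Psi(y)=y$. This proves (3.7). □

By a *deterministic method* we mean the following. The method knows the constants, $H$, $C$ and the $g_i$ completely. At each step it evaluates one $T_i$ at one point and announces an output in $H^m$. All its choices are functions of the known data and the earlier answers.

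**Corollary 3.5.** *Under* (N), *the following conditions on the constants are equivalent.*

(i) *$\Theta\le1$.*

(ii) *Every instance with bounded $C$ has a solution.*

(iii) *The set $g(\Omega)$ is convex for every instance.*

(iv) *Algorithm 1 with $S=I$, $\alpha_n=1/(n+2)$ and $\varepsilon_n=0$ converges strongly to a solution on every solvable instance.*

(v) *Some deterministic method converges weakly to a solution on every solvable instance, in every real Hilbert space.*

*Moreover, if $\Theta>1$, there is $\epsilon_1>0$ with the following property. For every deterministic method and every $N$, there is a solvable instance, with $H$ separable and $C$ bounded, on which the first $N$ outputs all have distance at least $\epsilon_1$ from $\Omega$.*

*Proof.* By Theorem 3.3, (i) implies (ii), (iii) and (iv). Clearly (iv) implies (v). Now suppose that $\Theta>1$.

For $E=\mathbb R$ and $\Psi(y)=y^2$, Theorem 3.4 gives an instance with exactly two solutions. So (iii) fails.

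Let $E$ be infinite dimensional, with an orthonormal sequence $(z_l)_{l\ge0}$, and put

$$\Psi_0(y)=(1-\|y\|)z_0+\sum_{l\ge0}\langle y,z_l\rangle z_{l+1}.$$

This is a $\sqrt2$-Lipschitz map of $\mathbb B$ into itself. A fixed point would lie in the closed span of the $z_l$ and have all coordinates equal to $1-\|y\|$, which is impossible. So (ii) fails.

Apply Theorem 3.4 with $L=8$, and run a given method on the instance built from $\Psi_0$. Record the points of $\mathbb B$ at which $\Psi_0$ is evaluated. For each output $x^n$, also record $\pi_{u_1}x_1^n$. If $E$ is nonseparable, choose a unit vector $e$ orthogonal to all recorded points. If $E=\ell^2$, do this for the first $N$ steps only. Define

$$\Psi(y)=(1-\psi(y))\Psi_0(y)+\psi(y)\frac e2,\qquad\psi(y)=\max\Big\{0,1-4\Big\|y-\frac e2\Big\|\Big\}.$$

Then $\Psi$ maps $\mathbb B$ into itself, has Lipschitz constant at most $\sqrt2+6<8$, and fixes $e/2$. Every fixed point $y$ satisfies $\|y-e/2\|<1/4$, and hence $\langle y,e\rangle>1/4$.

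The recorded points have distance at least $1/2$ from $e/2$. The method therefore receives the same answers, and gives the same outputs, on the solvable instance built from $\Psi$. For each solution $x^*$ of that instance and each recorded output,

$$\langle\pi_{u_1}(x_1^*-x_1^n),e\rangle>\tfrac14.$$

In the nonseparable case this rules out weak convergence, so (v) and (iv) fail. In the separable case it gives the last assertion, with $\epsilon_1=\|u_1\|/4$. □

We next evaluate $\Theta$ in the setting of [6].

**Proposition 3.6.** *Let $m=3$, $\beta_i=0$ and $0<\nu_i\le\mu_i$. Let $\phi_i\in[0,\pi]$ be a polar angle of the plane vector*

$$\zeta_i=\Big(\lambda_i-r_i\nu_i,\ \sqrt{\delta_i^2-\lambda_i^2}+r_i\sqrt{\mu_i^2-\nu_i^2}\Big).$$

(a) *We have $M_i=\|\zeta_i\|$. If all $p_i<1$, then $\Theta\le\Pi\le\xi$.*

(b) *If $u_1,u_2,u_3$ are unit vectors and $\vartheta_i$ is the angle between $u_i$ and $u_{i+1}$, then $\Theta\ge\Pi\prod_i\cos(\phi_i-\vartheta_i)$.*

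(c) *If $\phi_1,\phi_2,\phi_3$ satisfy the triangle inequalities and $\sum\phi_i\le2\pi$, then $\Theta=\prod_i\|\zeta_i\|/\lambda_i$.*

*Proof.* Let $\|u\|=1$. The extreme points of $G_i(u)$ have norm $\delta_i$ and make an angle at most $\arccos(\lambda_i/\delta_i)$ with $u$. Those of $K_i(u)$ have norm $\mu_i$ and make an angle at most $\arccos(\nu_i/\mu_i)$ with $u$. The convex function $\|b-r_it\|$ attains its maximum at extreme points. By the law of cosines, it is largest for

$$b=\lambda_iu+\sqrt{\delta_i^2-\lambda_i^2}\,n,\qquad t=\nu_iu-\sqrt{\mu_i^2-\nu_i^2}\,n, \tag{3.12}$$

where $n\perp u$ is a unit vector. Thus $M_i=\|\zeta_i\|$.

All $b\in G_i(u)$ and $t\in K_i(u)$ satisfy $\|b-u\|\le p_i$ and $\|u-r_it\|^2\le1-2r_i\nu_i+r_i^2\mu_i^2$. So $M_i$ is at most the $i$th numerator in (1.1). Taking $b=\lambda_iu$ gives $\lambda_i\ge1-p_i$, and (a) follows.

For (b), write $u_i=\cos\vartheta_i\,u_{i+1}+\sin\vartheta_i\,n_i$ with a unit vector $n_i\perp u_{i+1}$. Take $a_i=\lambda_iu_i$, and take $b_i,t_i$ from (3.12) with $u=u_{i+1}$ and $n=n_i$. Then $f_i=M_i\cos(\phi_i-\vartheta_i)/\lambda_i$.

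In (c), the $\phi_i$ are the sides of a possibly degenerate spherical triangle. Apply (b) with $\vartheta_i=\phi_i$. □

*Example 3.7.* Let $m=3$, $\beta_i=0$, $\lambda_i=\nu_i=1$, $\delta_i=\mu_i=\sqrt5/2$ and $r_i=r$. Then $p_i=1/2$ and $\xi>1$ for every $r$, and condition (i) of [6, Theorem 3.2] fails.

Here $\zeta_i=(1-r,(1+r)/2)$. For $r\le1$, Proposition 3.6(c) gives

$$\Theta^{2/3}=1+\tfrac14(5r-1)(r-1).$$

For $r>1$, part (b) with orthonormal $u_i$ gives $\Theta\ge((1+r)/2)^3>1$. Thus the equivalent conditions of Corollary 3.5 hold exactly for $1/5\le r\le1$. In the interior of this interval, Theorem 3.3(b) gives linear convergence.

The next result shows that the threshold can lie beyond the range in which the projected steps are nonexpansive.

**Corollary 3.8.** *Let $m=3$, $\lambda_i=\delta_i=1$, $\beta_i=0$, $r_i=r$, $\nu_i=\nu$ and $\mu_i=\mu$, where $0<\nu<\mu$. Put*

$$r^*=\begin{cases}\dfrac{2\nu}{\mu^2},&\nu/\mu\le\sqrt3/2,\\[2mm]\dfrac{3}{\nu+\sqrt{3(\mu^2-\nu^2)}},&\nu/\mu>\sqrt3/2.\end{cases}$$

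*Then $\Theta\le1$ if and only if $r\le r^*$, and $\Theta<1$ if and only if $r<r^*$. In the second case $r^*>2\nu/\mu^2$.*

*Proof.* Put $\omega=\arccos(\nu/\mu)$, and drop the index from $\zeta_i,M_i,\phi_i$. Since $\zeta=(1,0)+r\mu(-\cos\omega,\sin\omega)$, the angle $\phi$ increases with $r$ and is less than $\pi-\omega$. If $\phi\le2\pi/3$, then $\Theta=M^3$ by Proposition 3.6(c). We claim that, for $\phi\ge2\pi/3$,

$$\Theta^{1/3}=M\cos\big(\phi-\tfrac{2\pi}3\big)=\tfrac12\Big(r\big(\nu+\sqrt{3(\mu^2-\nu^2)}\big)-1\Big). \tag{3.13}$$

Proposition 3.6(b) with $\vartheta_i=2\pi/3$ gives the lower bound.

For the upper bound, take a maximizer in (2.4) with all $f_i>0$, and let $\vartheta_i$ be the angle between $u_i$ and $u_{i+1}$. Here $a_i=u_i$ and $b_i=u_{i+1}$. We always have $f_i\le M$. If $\vartheta_i\le\phi$, then $\vartheta_i+\omega\le\pi$, and the description of the extreme points of $K_i$ gives

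$$f_i\le\cos\vartheta_i-r\mu\cos(\vartheta_i+\omega)=M\cos(\phi-\vartheta_i).$$

Thus $f_i\le M\cos\psi_i$, where $\psi_i=\max\{0,\phi-\vartheta_i\}$, and $\psi_i<\pi/2$ because $f_i>0$. The angles between three unit vectors sum to at most $2\pi$, so the mean of the $\psi_i$ is at least $\phi-2\pi/3$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$, we obtain (3.13).

Put $r_0=2\nu/\mu^2$. For $r<r_0$, we have $\Theta\le M^3<1$. At $r=r_0$, we have $M=1$ and $\phi=\pi-2\omega$. The two formulas for $\Theta$ show that it is continuous and strictly increasing for $r\ge r_0$. If $\omega\ge\pi/6$, then $\Theta=1$ at $r_0$. If $\omega<\pi/6$, then $\Theta<1$ at $r_0$, and (3.13) reaches $1$ at $r^*$. □

*Remark 3.9.* As $\nu/\mu\to1$, we have $\mu r^*\to3$, whereas the nonexpansive range ends at $\mu r_0\to2$. At $r=r^*$, the composition of the three projected steps can have Lipschitz constant $M^3$, which tends to $8$. This limit is the classical secant bound $\sec^3(\pi/3)$; see [14, 15]. The corollary is sharp for three possibly different operators with the same constants. We make no sharpness claim when the $T_i$, or nonidentity $g_i$, are required to coincide.

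*Remark 3.10.* Under the hypotheses of [6, Theorem 3.2], either $\xi<1$ or $\tau<1$. If $\xi<1$, then $\Theta<1$, and Theorem 3.3(b) gives existence, uniqueness and a linear rate with no condition on $\tau$. If $\tau<1$, Picard iteration of $S$ already finds $x_1^*$, and (2.3) determines the other components. Since $S=I$ is $\tau$-Lipschitz for every $\tau\ge1$, Corollary 3.5 shows that, under (N), no deterministic method solves all solvable common solution problems when $\Theta>1$ and $\tau\ge1$.

Our algorithm differs from that of [6], and for $\tau>1$ the printed hypotheses there do not ensure convergence of the original iteration. Take $H=\mathbb R$, $C=\{0\}$, $T_i=I$, $r_i=1$, $g_1=\frac34I$, $g_2=g_3=I$ and $S=8I$. All the hypotheses hold, with $\xi=0$. However, the iteration of [6] becomes $x_{n+1}=(1+\alpha_n)x_n$, which diverges for $x_0\ne0$.

*Remark 3.11.* If $g_i=I$, $T_i$ is $\beta_i$-cocoercive and $r_i\le2\beta_i$, then $M_i\le1$ and so $\Theta\le1$. Theorem 3.3(c) thus covers this standard setting for every strict pseudocontraction $S$. At $\Theta=1$, an arbitrary Lipschitz $S$ cannot be allowed: for $g_i=I$ and $T_i=0$, the common solution problem is just the fixed point problem for $S$ on $C$.

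For general constants, $\Theta>1$ holds exactly when some configuration satisfies $\langle a_i,w_i\rangle>\|a_i\|^2$ for all $i$. These conditions, and those defining a configuration, are linear in the Gram matrix of $4m$ vectors. Testing the threshold is therefore a semidefinite feasibility problem of order $4m$.
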